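\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Rao--Nakra beam with at most two dampings]{The Rao--Nakra Sandwich Beam with at Most Two Time-Varying Dampings: Latching, Decay Rates, and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this work, we ask how fast a Rao--Nakra sandwich beam can be stabilized when at most two of its three equations carry a viscous damping, whose weights are nonnegative functions of time that may be chosen freely. The beam has distinct wave speeds, sliding--hinged ends and no boundary feedback, and its length avoids a countable set. Rates refer to the worst-case energy of data in the domain of the generator. If only one outer layer is damped, the best rate is exactly $t^{-1}$, unless the speed of the other layer is an odd multiple of the speed of the damped one, in which case it is exactly $t^{-2/3}$. Bounded weights cannot do better than $t^{-1/2}$. If only the two outer layers are damped, the best rate is exactly $t^{-1}$. A transverse damping alone also reaches $t^{-1}$, against at best $t^{-1/3}$ for bounded weights. Finally, no choice of two weights gives a decay exponent larger than $4/3$. This bound uses the large sieve for square moduli, and Zhao's conjecture would lower it to the sharp value $1$.
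\end{abstract}

\maketitle

\section{Introduction}

\subsection{Model formulation and stabilization problems}
The Rao--Nakra model \cite{RN} describes two elastic layers bonded by a core that deforms in shear. Bautista, Capistrano--Filho, Chentouf, Sierra Fonseca and L\'imaco \cite{B} study its exponential stability under three interior dampings, with time-varying weights $a_i(t)$ lying between positive constants, together with delayed boundary feedbacks. In their conclusion they ask what happens with at most two interior dampings.

We consider this question with the boundary feedbacks switched off, so that the interior dampings are the only source of dissipation. The system is
\begin{equation}\label{sys}
\left\{
\begin{array}{l}
\rho_1h_1u_{tt}-E_1h_1u_{xx}-k(-u+v+\alpha w_x)+a_1(t)u_t=0,\\[0.2em]
\rho_3h_3v_{tt}-E_3h_3v_{xx}+k(-u+v+\alpha w_x)+a_2(t)v_t=0,\\[0.2em]
\rho h\,w_{tt}+EIw_{xxxx}-\alpha k(-u+v+\alpha w_x)_x+a_3(t)w_t=0,\\[0.2em]
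u=v=w_x=w_{xxx}=0\quad\text{at }x=0,\\[0.2em]
u_x=v_x=w=w_{xx}=0\quad\text{at }x=L,
\end{array}\right.
\end{equation}
for $x\in(0,L)$ and $t>0$. Here $u,v$ are the longitudinal displacements of the outer layers, $w$ is the deflection, and all physical constants are positive. The conditions at $L$ are those of the delayed system of \cite{B} with zero gains. The conditions at $0$ are those of the control system of \cite{B}; a clamped end is discussed in Remark \ref{clamped}. A \emph{weight} is any nonnegative function in $L^1_{\rm loc}([0,\infty))$.

The energy is
\begin{align*}
E(t)=\frac12\Big(&\rho_1h_1\|u_t\|^2+E_1h_1\|u_x\|^2+\rho_3h_3\|v_t\|^2+E_3h_3\|v_x\|^2\\
&+\rho h\|w_t\|^2+EI\|w_{xx}\|^2+k\|-u+v+\alpha w_x\|^2\Big),
\end{align*}
with norms in $L^2(0,L)$. Let $\mathcal H$ be the space of finite energy states with $u(0)=v(0)=w_x(0)=w(L)=0$, normed by $\sqrt{2E}$. Let $\mathcal A$ be the generator of the undamped system. For given weights, we measure the decay by
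\[
\EE(t)=\sup\big\{E(t):\ U_0\in D(\mathcal A),\ \|\mathcal AU_0\|_{\mathcal H}\le1\big\},
\]
where $U_0$ is the initial state. The same weights must therefore serve all initial states. We address two questions.

\vspace{0.2cm}
\noindent\textbf{Problem $P_1$:} If at least one weight is identically zero, can the time dependence of the others improve the order of decay of $\EE$?

\vspace{0.2cm}
\noindent\textbf{Problem $P_2$:} Which order of decay cannot be exceeded by any such choice of weights?

\subsection{Background and state of the art}
With constant coefficients, a partially damped Rao--Nakra beam typically decays at a polynomial rate. Li, Liu and Wang \cite{LLW} obtained such rates, and proved their optimality, when two equations are damped. Liu, Rao and Zhang \cite{LRZ} treated a single viscous damping. These works belong to the theory of indirect damping \cite{ACK}; recent optimal rates for autonomous weakly coupled systems can be found in \cite{Ha,RZ}. Time-varying weights for the Rao--Nakra beam appear in \cite{B,FRNS}, where the aim is to show that exponential stability survives their presence.

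Time dependence was used as a design tool by Ghisi, Gobbino and Haraux \cite{GGH}. For the fully damped equation $y''+2\delta(t)y'+Ay=0$, they reach any exponential rate with pulsating coefficients. We borrow their idea of treating the modes, and a basis of solutions in each mode, one after another. In our problem the energy must first be moved from an undamped component to a damped one. For this we use \emph{latching}, which is known from wave energy conversion \cite{BF,BC}: an oscillator is held at a turning point and released when the force on it has a favorable phase. We know of no earlier use of latching to improve the decay exponent of an indirectly damped system, nor of lower bounds that match it.

One of our lower bounds uses the large sieve for square moduli. For $\theta\in[0,1/2]$, let $(\mathrm{LS}_\theta)$ be the statement that, for every $\varepsilon>0$, all integers $Q,H\ge1$ and all complex $x_1,\dots,x_H$,
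\begin{equation}\label{LS}
\sum_{\mathfrak q\le Q}\ \sum_{\substack{1\le m\le \mathfrak q^2\\ (m,\mathfrak q)=1}}
\Big|\sum_{r=1}^Hx_re^{2\pi\ii rm/\mathfrak q^2}\Big|^2
\le C_\varepsilon(QH)^\varepsilon\big(Q^3+Q^\theta H\big)\sum_{r=1}^H|x_r|^2.
\end{equation}
Baier and Zhao \cite[Theorem 1]{BZ} proved $(\mathrm{LS}_{1/2})$. Zhao's conjecture \cite{Z} implies $(\mathrm{LS}_0)$. See \cite{BCLZ} for recent work on this inequality, which we do not use.

\subsection{Main results and paper's outline}
Set
\[
c_1=\sqrt{\frac{E_1}{\rho_1}},\quad c_2=\sqrt{\frac{E_3}{\rho_3}},\quad c_3=\sqrt{\frac{EI}{\rho h}},\quad
\xi_n=\frac{(2n-1)\pi}{2L}\quad(n\ge1).
\]
We assume throughout that
\begin{equation}\label{NR}
c_1\ne c_2,\qquad c_3\xi_n\notin\{c_1,c_2\}\quad\text{for all }n\ge1.
\end{equation}
The second condition excludes countably many lengths $L$. It is used only to stabilize the beam from a single outer layer. Some condition of this kind is necessary: if $c_3\xi_n=c_2$, there is a nonzero periodic undamped solution with $u=0$.

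We first record the limits for bounded weights. They apply to constant dampings and to the weights allowed in \cite{B}.

\begin{proposition}\label{bounded}
Assume \eqref{NR} and let all weights be bounded. Then there is $c>0$ such that, for $t\ge1$,
\[
\EE(t)\ge
\begin{cases}
ct^{-1/2}&\text{if }a_2=0,\\
ct^{-2/3}&\text{if }a_3=0,\\
ct^{-1/3}&\text{if }a_1=a_2=0.
\end{cases}
\]
\end{proposition}

Each of these three limits can be beaten. Our first main result gives the exact optimum when the longitudinal weights are free. The two outer layers play symmetric roles.

\begin{theorem}\label{th1}
Assume \eqref{NR}. Let $\kappa=2/3$ if $c_2/c_1\in\{3,5,7,\dots\}$, and $\kappa=1$ otherwise. The following estimates hold for all $t\ge1$.
\begin{enumerate}
\item[(i)] There is a $C^\infty$ weight $a_1$ such that, with $a_2=a_3=0$,
\[\EE(t)\le Ct^{-\kappa}.\]
\item[(ii)] If $a_1$ is any weight, $a_2=0$ and $a_3(t)\le M(1+t)$, then
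\[\EE(t)\ge ct^{-\kappa}.\]
\item[(iii)] If $a_1,a_2$ are any weights and $a_3=0$, then $\EE(t)\ge ct^{-1}$.
\end{enumerate}
The constant $c>0$ depends only on the physical parameters and, in {\rm(ii)}, on $M$.
\end{theorem}

The bound in (iii) is attained by applying (i) to the faster layer. Our second main result removes the growth restriction on the transverse weight.

\begin{theorem}\label{th2}
Assume \eqref{NR}. The following estimates hold for all $t\ge1$.
\begin{enumerate}
\item[(i)] There is a $C^\infty$ weight $a_3$ such that, with $a_1=a_2=0$, one has $\EE(t)\le Ct^{-1}$.
\item[(ii)] Suppose that $(\mathrm{LS}_\theta)$ holds. For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all weights of which at least one is identically zero,
\[\EE(t)\ge c_\varepsilon\, t^{-\frac{2}{2-\theta}-\varepsilon}.\]
In particular, $\EE(t)\ge c_\varepsilon t^{-4/3-\varepsilon}$ unconditionally, and $\EE(t)\ge c_\varepsilon t^{-1-\varepsilon}$ under Zhao's conjecture.
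\end{enumerate}
\end{theorem}

Thus Problem $P_1$ has a positive answer. Problem $P_2$ is solved up to constants in the cases of Theorem \ref{th1}. For an unrestricted transverse weight we prove unconditionally only that the best exponent lies in $[1,4/3]$.

The exponent $1$ has a simple explanation. Latching removes a fixed share of the energy of the $n$-th longitudinal mode in a time of order $n$. Treating the modes $n\le N$ in turn takes a time of order $N^2$ and leaves energy of order $N^{-2}$. The main point of the lower bounds is that a longitudinal weight, however irregular, cannot save time by serving many modes at once. When $c_2/c_1$ is odd, the shear force does no work, to leading order, during a half oscillation of the damped layer. This causes the exceptional rate.

Section \ref{s2} gives the well-posedness and the modal reduction. Section \ref{s3} proves Proposition \ref{bounded} and the lower bounds of Theorem \ref{th1}. Section \ref{s4} constructs the weights of both theorems. Section \ref{s5} proves Theorem \ref{th2}(ii), and Section \ref{s6} lists the remaining questions.

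\section{Well-posedness and modal reduction}\label{s2}

Put $(m_1,m_2,m_3)=(\rho_1h_1,\rho_3h_3,\rho h)$ and $b_i=a_i/m_i$. We also call the $b_i$ weights. Expand
\begin{equation}\label{exp}
(u,v,w)=\sqrt{\frac2L}\sum_{n\ge1}\Big(-\frac{q_{1,n}}{\sqrt{m_1}}\sin\xi_nx,\ \frac{q_{2,n}}{\sqrt{m_2}}\sin\xi_nx,\ -\frac{q_{3,n}}{\sqrt{m_3}}\cos\xi_nx\Big).
\end{equation}
We usually omit the index $n$. Each mode $q=(q_1,q_2,q_3)$ solves
\begin{equation}\label{ode}
q''+\operatorname{diag}(b_1,b_2,b_3)q'+Kq=0,\qquad K=\operatorname{diag}(d_1,d_2,d_3)+\gamma\gamma^\top,
\end{equation}
where
\[
(d_1,d_2,d_3)=(c_1^2\xi_n^2,\,c_2^2\xi_n^2,\,c_3^2\xi_n^4),\qquad
\gamma=\sqrt k\,\big(m_1^{-1/2},\,m_2^{-1/2},\,\alpha\xi_nm_3^{-1/2}\big)^\top.
\]
Write $p=q'$ and $U=(q,p)$, and call $\|U\|^2=|p|^2+q\cdot Kq$ the energy of the mode. Then $2E=\sum_n\|U_n\|^2$ and
\begin{equation}\label{diss}
\frac{d}{dt}\|U\|^2=-2\sum_ib_ip_i^2.
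\end{equation}
For any weights, \eqref{ode} has a unique absolutely continuous solution, and its propagator is a contraction. Summing over $n$ gives a unique solution of \eqref{sys} in $C([0,\infty);\mathcal H)$, with non-increasing energy.

From now on, $N_0$ is a sufficiently large power of two and $N\ge N_0$ is a power of two. The \emph{block} $N$ consists of the modes $N\le n<2N$. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the physical parameters. Define
\[
\omega_i=\sqrt{K_{ii}},\qquad z_i=p_i+\ii\omega_iq_i,\qquad F_i=-\sum_{j\ne i}K_{ij}q_j.
\]
Then \eqref{ode} reads
\begin{equation}\label{z}
z_i'=\ii\omega_iz_i+F_i-b_ip_i.
\end{equation}
In the block $N$ we have
\begin{equation}\label{freq}
\begin{gathered}
\omega_i=c_i\xi_n+O(N^{-1})\quad(i=1,2),\qquad \omega_3=c_3\xi_n^2+O(1),\\
K_{ij}\asymp N^{-2}\omega_i\omega_j,\qquad |\omega_i^2-\omega_j^2|\asymp\max(\omega_i,\omega_j)^2\qquad(i\ne j).
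\end{gathered}
\end{equation}
In particular, $\sum_i|z_i|^2=(1+O(N^{-2}))\|U\|^2$. A solution with $\|U(0)\|\le1$ satisfies, whatever the weights,
\begin{equation}\label{apriori}
|z_i|\lesssim1,\qquad |F_i|\lesssim N^{-2}\omega_i,\qquad |F_3'|\lesssim N,\qquad\int_0^\infty b_ip_i^2\,dt\le1.
\end{equation}

The \emph{basic states of type $j$} of a mode are the two states with $z_j\in\{1,\ii\}$ and $z_i=0$ for $i\ne j$. For such a state $V$, put $\omega(V)=\omega_j$ and let $V(t)$ be the solution starting from $V$.

\begin{lemma}\label{basic}
One has $\EE(t)\asymp\sup_V\omega(V)^{-2}\|V(t)\|^2$, where $V$ runs over the basic states of all modes.
\end{lemma}

\begin{proof}
The $z$-coordinates of $\mathcal AU$ are $\ii\omega_jz_j+F_j$, and $|F_j|\lesssim\|U\|$. Hence $\|\mathcal AU\|^2\asymp\sum_j\omega_j^2|z_j|^2$ for $n\ge N_0$. The same holds for the finitely many other modes, since $K>0$. The modes are orthogonal and invariant, and each is spanned by its six basic states.
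\end{proof}

The influence of the coordinate $i$ on the coordinate $j\ne i$ during a time interval $I$ is measured by
\[
\Gamma_{ij}(I)=N^{-2}\omega_i\Big|\int_Ie^{-\ii\omega_jt}p_i\,dt\Big|.
\]
This quantity is subadditive in $I$. We write $\Gamma_{ij}$ for $\Gamma_{ij}([0,T])$.

\begin{lemma}\label{transfer}
Consider a solution in the block $N$ with $\|U(0)\|\le1$. If $b_j=0$, then
\begin{equation}\label{tr}
\big||z_j(T)|-|z_j(0)|\big|\lesssim N^{-2}+\sum_{i\ne j}\Gamma_{ij}.
\end{equation}
Moreover, for any weights and with $B_i=\int_Ib_i\,dt$,
\begin{equation}\label{crude}
\begin{aligned}
\Gamma_{12}(I)&\lesssim N^{-2}+N^{-3}|I|+N^{-2}B_1^{1/2},\\
\Gamma_{i3}(I)&\lesssim N^{-2}+N^{-4}|I|+N^{-3}B_i^{1/2}\qquad(i=1,2),\\
\Gamma_{32}(I)&\lesssim N^{-2}+N^{-3}|I|+N^{-3}B_3^{1/2}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
If $b_j=0$, then $(e^{-\ii\omega_jt}z_j)'=-e^{-\ii\omega_jt}\sum_{i\ne j}K_{ij}q_i$. One integration by parts and \eqref{freq} give \eqref{tr}. Next, differentiation and \eqref{ode} show that
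\begin{equation}\label{id}
\begin{split}
(\omega_i^2-\omega_j^2)\int_Ie^{-\ii\omega_jt}p_i\,dt
={}&\Big[e^{-\ii\omega_jt}(\omega_i^2q_i-\ii\omega_jp_i)\Big]_{\partial I}\\
&+\ii\omega_j\int_Ie^{-\ii\omega_jt}(F_i-b_ip_i)\,dt.
\end{split}
\end{equation}
Since $\int_Ib_i|p_i|\,dt\le B_i^{1/2}$, the bounds \eqref{crude} follow from \eqref{freq} and \eqref{apriori}.
\end{proof}

\section{Lower bounds for bounded and for longitudinal weights}\label{s3}

\subsection{Bounded weights}

\begin{proof}[Proof of Proposition \ref{bounded}]
The vector with entries $\gamma_i/(\lambda-d_i)$ is an eigenvector of $K$ whenever $\sum_i\gamma_i^2/(\lambda-d_i)=1$. Fix $j$ and put $\lambda=d_j+\tau\gamma_j^2$ with $1/2\le\tau\le2$. The equation becomes $1/\tau+O(n^{-2})=1$, so it has a solution for large $n$. The corresponding unit eigenvector $y$ satisfies $|y_i|\lesssim K_{ij}/\max(\omega_i,\omega_j)^2$ for $i\ne j$. Thus $|y_1|\lesssim n^{-2}$ and $|y_3|\lesssim n^{-3}$ if $j=2$, while $|y_1|+|y_2|\lesssim n^{-3}$ if $j=3$.

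Start from $U(0)=(0,y)$, for which $\|\mathcal AU(0)\|=\sqrt\lambda\asymp\omega_j$. The function $Z=y\cdot p+\ii\sqrt\lambda\,y\cdot q$ solves $Z'=\ii\sqrt\lambda Z-\sum_iy_ib_ip_i$. By \eqref{apriori},
\[
\|U(t)\|\ge|Z(t)|\ge1-t^{1/2}\sum_i|y_i|\,\|b_i\|_\infty^{1/2}.
\]
In the three cases of the statement take, respectively, $j=2$ and $n\asymp t^{1/4}$; $j=3$ and $n\asymp t^{1/6}$; $j=2$ and $n\asymp t^{1/6}$. With large enough constants, depending on the bounds of the weights, we get $\|U(t)\|\ge1/2$. Hence $\EE(t)\gtrsim\omega_j^{-2}$, as claimed.
\end{proof}

\subsection{Decomposition of an arbitrary weight into swings}\label{swings}
Let $S$ be a nonempty set of modes in the block $N$. For each $n\in S$, fix a solution with $\|U(0)\|\le1$, all with the same weights. Let $\av{\cdot}$ denote the average over $n\in S$. Fix a coordinate $i$ and a time $T$.

Put $R=\lfloor\int_0^Tb_i\,dt\rfloor$. Starting from $0$, choose consecutive closed intervals $I_1,\dots,I_R\subset[0,T]$ with $\int_{I_r}b_i\,dt=1$. Let $s_r$ minimize $\av{p_i^2}$ on $I_r$, so that
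\[
\av{p_i(s_r)^2}\le\int_{I_r}b_i\av{p_i^2}\,dt.
\]
We call the intervals $J=[s_r,s_{r+1}]$ \emph{swings}. They are the same for all $n\in S$. Writing $J=[s,s+\ell]$, set
\[
e_J=|p_i(s)|+|p_i(s+\ell)|+\int_Jb_i|p_i|\,dt,\qquad \eta_J=e_J+\frac\ell N.
\]
Since $\int_Jb_i\,dt\le2$, the Cauchy--Schwarz inequality and \eqref{apriori} give
\begin{equation}\label{budget}
\sum_J\av{e_J^2}\lesssim1.
\end{equation}
The rest of $[0,T]$ consists of at most two \emph{end intervals}, on each of which $\int b_i\,dt\le2$.

Thus the velocity $p_i$ nearly vanishes at both ends of a swing, in the sense of \eqref{budget}. A mode can then have a large amplitude only if $\ell$ is close to a multiple of its half period, and few modes share this property. The next result makes this quantitative. Write $\psi(x)=x+\sqrt x$.

\begin{proposition}\label{layer}
Let the weights be arbitrary. If $S$ is the whole block $N$, then
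\begin{equation}\label{avg}
\av{\Gamma_{12}}\lesssim N^{-2}+\psi(T/N^2),\qquad
\av{\Gamma_{13}+\Gamma_{23}}\lesssim N^{-2}+\psi(T/N^4).
\end{equation}
For each single mode of the block,
\begin{equation}\label{leak}
\Gamma_{13}+\Gamma_{23}\lesssim N^{-1}+T/N^3,
\end{equation}
and, if $c_2/c_1$ is an odd integer,
\begin{equation}\label{odd}
\Gamma_{12}\lesssim N^{-2}+\psi(T/N^3).
\end{equation}
\end{proposition}

\begin{proof}
Let $(i,j)$ be $(1,2)$, $(1,3)$ or $(2,3)$, and use the swings of $b_i$. For \eqref{leak} and \eqref{odd}, take $S$ to be a single mode. Write $\omega=\omega_i$, $\nu=\omega_j$, $p=p_i$ and $X=\omega q_i$. Let $\Lambda=N$ if $j=2$ and $\Lambda=N^2$ if $j=3$. Then $\omega\asymp N$ and $\nu\asymp\Lambda$.

\vspace{0.2cm}
\noindent\textbf{Estimate for one swing.} On $J=[s,s+\ell]$, equation \eqref{z} and $|F_i|\lesssim1/N$ give
\begin{equation}\label{free}
z_i(t)=\ii e^{\ii\omega(t-s)}X(s)+O(\eta_J).
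\end{equation}
Since $|p(s+\ell)|\le\eta_J$, it follows that
\begin{equation}\label{sine}
|X(s)\sin\omega\ell|\lesssim\eta_J,\qquad X(s+\ell)=e^{\ii\omega\ell}X(s)+O(\eta_J).
\end{equation}
By \eqref{id}, the integral $g_J=\int_Je^{-\ii\nu t}p\,dt$ therefore satisfies
\[
|g_J|\lesssim\frac{\eta_J}{\Lambda}+\frac{N}{\Lambda^2}|X(s)|\,|e^{\ii(\omega-\nu)\ell}-1|.
\]
Suppose that $\omega\ell\le1$. Then $N\ell|X(s)|\lesssim\eta_J$ by \eqref{sine}. As $|e^{\ii(\omega-\nu)\ell}-1|\lesssim\Lambda\ell$, the second term above is also $O(\eta_J/\Lambda)$. In addition, \eqref{free} gives $\sup_J|p|\lesssim\eta_J$, whence $|g_J|\lesssim\ell\eta_J$. So, for every swing,
\[
|g_J|\lesssim\min(\ell,\Lambda^{-1})\,\eta_J+\mathbf 1_{\{\omega\ell>1\}}\frac{N}{\Lambda^2}|X(s)|\,|e^{\ii(\omega-\nu)\ell}-1|.
\]

\noindent\textbf{Summation over the swings.} We have $\sum_J\min(\ell,\Lambda^{-1})^2\le T/\Lambda$. By \eqref{budget},
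\[
\sum_J\min(\ell,\Lambda^{-1})\av{\eta_J}\lesssim(T/\Lambda)^{1/2}+\frac{T}{N\Lambda}.
\]
We multiply by $N^{-2}\omega\asymp N^{-1}$ and use \eqref{crude} on the end intervals. This gives
\begin{equation}\label{master}
\av{\Gamma_{ij}}\lesssim N^{-2}+\psi\Big(\frac{T}{N^2\Lambda}\Big)+\frac{\av W}{\Lambda^2},
\end{equation}
where
\[
W=\sum_{J:\,\omega\ell>1}|X(s)|\,|e^{\ii(\omega-\nu)\ell}-1|.
\]
This sum has $O(NT)$ terms. Hence $W\lesssim NT$, which proves \eqref{leak}.

If $c_2/c_1=2m+1$ and $j=2$, then $\nu-\omega=2m\omega+O(1/N)$. Thus
\[
|e^{\ii(\omega-\nu)\ell}-1|\lesssim|\sin\omega\ell|+\ell/N.
\]
By \eqref{sine} and \eqref{budget}, $W\lesssim\sum_{\omega\ell>1}\eta_J\lesssim(NT)^{1/2}+T/N$. This proves \eqref{odd}.

\vspace{0.2cm}
\noindent\textbf{Average over the block.} Put
\begin{equation}\label{zeta}
\zeta(\ell)=\min\Big(1,\frac1{N|\sin\omega\ell|}\Big).
\end{equation}
Using $|X|\lesssim1$ when $\zeta=1$, and \eqref{sine} when $\zeta<1$, we get
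\begin{equation}\label{X}
|X(s)|\lesssim\zeta^2+N\eta_J\zeta\le\zeta^2+Ne_J\zeta+\ell.
\end{equation}
Only swings with $\ell\gtrsim1/N$ contribute to $W$. As $n$ runs over the block, the numbers $\omega\ell$ have gaps $\gtrsim\ell$ and lie in an interval of length $O(N\ell)$. Group them according to the nearest multiple of $\pi$. There are $O(N\ell)$ groups, and each contributes at most $C+C\sum_{r\ge1}(Nr\ell)^{-2}\lesssim1$ to $\sum_n\zeta^2$. Hence $\av{\zeta^2}\lesssim\ell$. Now \eqref{X} and \eqref{budget} yield
\[
\av W\lesssim\sum_J\big(\ell+N\av{e_J^2}^{1/2}\ell^{1/2}\big)\lesssim T+NT^{1/2}.
\]
Inserting this in \eqref{master} proves \eqref{avg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}{\rm(ii)} and {\rm(iii)}]
Let $T\ge1$. For (ii), start every mode of the block $N$ from the basic state with $z_2=1$. By \eqref{crude} and the bound on $a_3$, we have $\Gamma_{32}\le C_M(N^{-2}+T/N^3)$. Put $\sigma=2/\kappa\in\{2,3\}$. From \eqref{tr}, together with \eqref{avg} if $\sigma=2$ and \eqref{odd} if $\sigma=3$,
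\[
\av{|z_2(T)|}\ge1-C_M\big(N^{-2}+\psi(T/N^\sigma)\big).
\]
Choose $N\asymp T^{1/\sigma}$ with a large enough constant, depending on $M$. Then some mode has $|z_2(T)|\ge1/2$. Lemma \ref{basic} gives $\EE(T)\gtrsim N^{-2}\ge cT^{-\kappa}$.

For (iii), start from $z_3=1$. By \eqref{tr} and \eqref{avg}, some mode of a block $N\asymp T^{1/4}$ has $|z_3(T)|\ge1/2$. Since $\omega_3\asymp N^2$, we obtain $\EE(T)\gtrsim N^{-4}\gtrsim T^{-1}$.
\end{proof}

\begin{remark}\label{clamped}\rm
Theorem \ref{th1}(ii) also holds for the delayed system of \cite{B} with zero gains, in which $w(0)=0$ replaces $w_{xxx}(0)=0$. Here we assume that the weights are $C^1$ and that $a_3$ lies between two positive constants, on which $c$ may depend.

Indeed, the basic state with $z_2=1$ belongs to the domain of the new generator, with graph norm $\asymp n$. Let $q$ be the $n$-th coefficient in \eqref{exp} of the resulting solution. The bounds \eqref{apriori} follow from the energy identity. The system \eqref{ode} still holds, except that its third equation has an extra force proportional to $w_{xxx}(0,t)$. So only the estimate of $\Gamma_{32}$ changes. Test the beam equation with a smooth $\chi$ equal to $1$ near $0$ and to $0$ near $L$. This gives
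\[
EIw_{xxx}(0,t)=\rho h\frac{d}{dt}\int_0^Lw_t\chi\,dx+O(1).
\]
The lower bound on $a_3$ gives $\int_0^\infty\|w_t\|^2dt\lesssim1$. By \eqref{id} and an integration by parts, the extra term in $\Gamma_{32}$ is $O(N^{-3}(1+T+NT^{1/2}))$. This is $O(N^{-2}+\psi(T/N^3))$, and the proof ends as before.
\end{remark}

\section{Stabilization results}\label{s4}

In this section only one weight is nonzero. It will be a concatenation of pieces defined on bounded intervals. The propagators of finitely many modes depend continuously on the weight in $L^1$. Hence each step function built below can be replaced by a smooth function with compact support in its interval and no larger supremum, at the cost of halving the guaranteed energy loss. We make this replacement without further comment.

Call a state \emph{transverse} if $|z_3|\ge\|U\|/2$. For $n\ge N_0$, a state that is not transverse has $\max(|z_1|,|z_2|)\ge\|U\|/2$.

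\subsection{Three ways of removing energy}

\begin{lemma}\label{low}
For each $i$, there is a weight $b_i$ on a bounded interval which, acting alone, at least halves the norm of every state of the modes $n<N_0$.
\end{lemma}

\begin{proof}
Take $b_i=1$ on a long interval. It suffices to exclude imaginary eigenvalues of \eqref{ode}. By \eqref{diss}, such an eigenvalue gives an eigenvector $q$ of $K$ with $q_i=0$. The $i$-th row of the eigenvalue equation forces $\gamma\cdot q=0$. Then the other two entries of $q$ are both nonzero, and the two corresponding numbers $d_j$ are equal. This contradicts \eqref{NR}.
\end{proof}

\begin{lemma}\label{block}
For each $N$ there is a weight $b_1\le N^2$ on $[0,1]$ such that, with $b_2=b_3=0$, every solution in the block $N$ satisfies
\[
\|U(1)\|^2\le(1-cN^{-4})\|U(0)\|^2.
\]
If $U(0)$ is not transverse, then $N^{-4}$ may be replaced by $N^{-3}$. The constant $c>0$ is independent of $N$.
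\end{lemma}

\begin{proof}
Let $b_1$ take the values $1$, $N$, $N^2$ on three consecutive intervals of a small fixed length $t_0$, and vanish afterwards. Normalize $\|U(0)\|=1$. It suffices to show that $|z_j(0)|\ge1/2$ implies an energy loss $\gtrsim1$, $N^{-3}$, $N^{-4}$ for $j=1,2,3$, respectively.

For $j=1$, equation \eqref{z} gives $p_1=\Re(e^{\ii\omega_1t}z_1(0))+O(t_0)$ on the first interval. Hence $\int_0^{t_0}p_1^2\,dt\gtrsim t_0$, if $t_0$ is small and $N_0$ is large.

Let $j\in\{2,3\}$. Since $|F_j|\lesssim1$, we have $|z_j|\ge1/4$ on $[0,3t_0]$ for small $t_0$. On the $j$-th interval, $b_1$ is a constant $\beta\asymp\omega_j$, and
\begin{equation}\label{p1}
p_1''+\beta p_1'+\omega_1^2p_1=-K_{12}p_2-K_{13}p_3.
\end{equation}
This interval contains $\asymp\omega_j$ disjoint periods $P=(s,s+2\pi/\omega_j)$. Fix a nonzero $\chi\in C_c^\infty(0,2\pi)$ with $\chi\ge0$, and put
\[
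\varphi(t)=\chi(\omega_j(t-s))\Re\big(e^{\ii\omega_j(t-s)}z_j(s)\big).
\]
On $P$ we have $p_j=\Re(e^{\ii\omega_j(t-s)}z_j(s))+O(N^{-2})$, so
\[
K_{1j}\int\varphi p_j\,dt\gtrsim K_{1j}/\omega_j\asymp N^{-1}.
\]
The other term on the right of \eqref{p1}, tested with $\varphi$, is $O(N^{-2})$. For $j=3$ this is immediate. For $j=2$ it follows from $\omega_3^2q_3=F_3-p_3'$, which gives
\[
\int\varphi p_3\,dt=-\omega_3^{-2}\int(\varphi'F_3+\varphi''p_3)\,dt=O(N^{-3}).
\]
Testing \eqref{p1} with $\varphi$, we conclude that
\[
N^{-1}\lesssim\Big|\int(\varphi''-\beta\varphi'+\omega_1^2\varphi)p_1\,dt\Big|\lesssim\omega_j^{3/2}\|p_1\|_{L^2(P)}.
\]
So each period dissipates $\gtrsim N^{-2}\omega_j^{-2}$, and the whole interval dissipates $\gtrsim N^{-2}\omega_j^{-1}$. This is the required bound.
\end{proof}

The next lemma is the latching step. It acts on only one state, but it is much faster.

\begin{lemma}\label{latch}
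Let $U$ be a state of a mode $n\ge N_0$ with $\|U\|=1$. Suppose that either
\begin{enumerate}
\item[(a)] $i=1$, the ratio $c_2/c_1$ is not an odd integer, and $U$ is not transverse; or
\item[(b)] $i=3$.
\end{enumerate}
Then there is a weight $b_i$, on an interval of length $O(n)$, which acting alone removes at least an energy $c$ from the solution starting at $U$. The constant $c>0$ is independent of $n$ and $U$.
\end{lemma}

\begin{proof}
We use two operations. A \emph{flight} is an interval without damping. A \emph{lock} sets $p_i$ to zero and keeps $q_i$ fixed for a positive time, while the other two coordinates obey their undamped equations. A lock removes the energy $p_i^2$ at its start and none afterwards.

A lock is the limit of the constant weight $b_i=\beta$ as $\beta\to\infty$. Indeed, for fixed $n$ the energy bound gives $p_i'=-\beta p_i+O_n(1)$. Hence $p_i(t)=e^{-\beta t}p_i(0)+O_n(\beta^{-1})$ and $q_i(t)=q_i(0)+O_n(\beta^{-1})$, and the other coordinates converge by Gronwall's inequality. It is therefore enough to produce the loss by finitely many locks and flights. The pointwise bounds in \eqref{apriori} remain valid during these operations.

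Write $\omega=\omega_i$ and $X=\omega q_i$. If $|z_i|\ge c'>0$, a flight of length at most $\pi/\omega$ leads to $|p_i|\ge c'-O(n^{-2})$, and a lock then removes a fixed amount of energy. So we only have to reach a state with $|z_i|\ge c'$. We may assume that $|z_i|<1/2$ initially. Then
\[
\max_{m\in\mathcal M}|z_m|\ge\tfrac12,\qquad\text{where }\mathcal M=\{1,2\}\setminus\{i\}.
\]
For $m\in\mathcal M$ we have $z_m'=\ii\omega_mz_m+O(1/n)$ during both operations.

\vspace{0.2cm}
\noindent\textbf{Effect of one flight.} Consider a flight of length $\pi/\omega$ starting at a time $s$ with $p_i(s)=0$. By \eqref{z},
\[
X(s+\pi/\omega)=-\big(X(s)+D\big),\qquad
D=\sum_{m\ne i}K_{im}\int_0^{\pi/\omega}\sin(\omega\tau)\,q_m(s+\tau)\,d\tau.
\]
In case (a), the term $m=3$ is $O(n^{-3})$, by $\omega_3^2q_3=F_3-p_3'$ and an integration by parts. For $m\in\mathcal M$, insert
\[
\omega_mq_m(s+\tau)=\Im(e^{\ii\omega_m\tau}z_m(s))+O(n^{-2}).
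\]
With $r_m=\omega_m/\omega$, we find
\[
D=n^{-2}\sum_{m\in\mathcal M}\Im\big(\lambda_mz_m(s)\big)+O(n^{-3}),\qquad
\lambda_m=\frac{n^2K_{im}}{\omega\omega_m}\cdot\frac{1+e^{\ii\pi r_m}}{1-r_m^2}.
\]
As $n\to\infty$, the ratio $r_m$ tends to $c_2/c_1$ in case (a) and to $0$ in case (b). In both cases $\lambda_m$ has a finite nonzero limit $\lambda_m^\infty$.

\vspace{0.2cm}
\noindent\textbf{Choice of the release time.} Suppose that $\max_{\mathcal M}|z_m(t)|\ge1/4$. Apply a lock of length $\tau/\xi_n$ at time $t$, and then the above flight. Uniformly for bounded $\tau$, as $n\to\infty$,
\[
n^2D=f(\tau)+o(1),\qquad f(\tau)=\sum_{m\in\mathcal M}\Im\big(\lambda_m^\infty z_m(t)e^{\ii c_m\tau}\big).
\]
Since $c_1\ne c_2$, the trigonometric polynomial $f$ is nonzero. It has mean zero, so it takes both signs on $(0,\infty)$. Its coefficient vector lies in a fixed compact set that does not contain zero. By compactness there are $H,c_*>0$ such that, for either sign, $\pm f(\tau)\ge2c_*$ for some $\tau\in(0,H]$.

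Choose the sign of $X(t)$, or either sign if $X(t)=0$. For $N_0$ large, the lock and the flight together last $O(1/n)$ and increase $|X|$ by at least $c_*n^{-2}$.

Repeat this $\lfloor\delta n^2\rfloor$ times. The total time is $O(\delta n)$, so each $|z_m|$ with $m\in\mathcal M$ changes by $O(\delta)$. For a small fixed $\delta$, the condition $\max_{\mathcal M}|z_m|\ge1/4$ therefore persists. At the end $|z_i|\ge|X|\ge c_*\delta/2$, as required.
\end{proof}

\subsection{Construction of the weights}
The weights are built in stages $r=1,2,\dots$. Each stage consists of finitely many pieces, and its length is bounded below by a positive constant. Let $t_r$ be the end of stage $r$. Suppose that, for some $\sigma$,
\begin{equation}\label{goal}
t_r\lesssim2^{\sigma r},\qquad \|V(t_r)\|\lesssim\omega(V)2^{-r}\quad\text{for every basic state }V.
\end{equation}
Then Lemma \ref{basic} and the monotonicity of $\EE$ give $\EE(t)\lesssim t^{-2/\sigma}$.

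Some pieces will be tailored to the current value of one solution $V(t)$. They cannot increase the norm of any other solution. The basic states are fixed in advance, so the resulting weight does not depend on the initial datum of \eqref{sys}.

\begin{proof}[Proof of Theorem \ref{th2}{\rm(i)}]
In stage $r$, first apply Lemma \ref{low} with $i=3$. Then go through the basic states $V$ of all blocks $N\le2^r$, and halve $\|V(t)\|$ by a bounded number of applications of Lemma \ref{latch}(b). A block has $6N$ basic states, and each takes time $O(N)$. So the stage lasts $O(4^r)$. A basic state of the block $N$ is halved in every stage with $2^r\ge N$, whence $\|V(t_r)\|\lesssim N2^{-r}$. This proves \eqref{goal} with $\sigma=2$.
\end{proof}

With a longitudinal weight, transverse motion is much slower to remove. We must therefore also control how much energy leaks into it.

\begin{proof}[Proof of Theorem \ref{th1}{\rm(i)}]
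Let $\sigma=2/\kappa$. Stage $r$ has three steps.
\begin{enumerate}
\item Apply Lemma \ref{low} with $i=1$.
\item For each block with $N^4\le2^{\sigma r}$, repeat the weight of Lemma \ref{block} $O(N^4)$ times, so that the norm of every state of the block is at least halved.
\item For each block with $N\le2^r$, act until each of its solutions $V(t)$ of type $1$ or $2$ has either had its norm divided by $16$, or has been transverse at some instant of this step. If $\sigma=2$, treat these solutions one at a time by Lemma \ref{latch}(a). If $\sigma=3$, treat them together by repeating the weight of Lemma \ref{block} $O(N^3)$ times.
\end{enumerate}
Step (3) takes time $O(N^\sigma)$ per block, so $t_r\lesssim2^{\sigma r}$. Step (1) proves \eqref{goal} for the modes $n<N_0$.

Fix a block $N=2^{r_0}$, and let $r_2$ be the least integer with $2^{r_2}\ge N^{4/\sigma}$. Step (2) halves every state of this block in each stage $r\ge r_2$. So it suffices to prove \eqref{goal} for $r\le r_2$. For type $3$ this is trivial, because $2^{r_2}\lesssim N^2$.

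Let $V$ have type $1$ or $2$, so that $\omega(V)\asymp N$ and $z_3(0)=0$. Let $r_1$ be the first stage $r\ge r_0$ during which $V(t)$ is transverse at some instant $t_*$, with $r_1=\infty$ if there is none. By step (3), the norm at the start of stage $r$ is $O(16^{r_0-r})$ for $r_0\le r\le r_1$. This proves \eqref{goal} for $r<r_1$.

Suppose that $r_1<\infty$. We estimate $|z_3(t_*)|$ by applying \eqref{tr} to the time before stage $r_0$, and then to each later stage up to $t_*$. On each of these intervals we scale by the norm at its start. If $\sigma=2$, estimate \eqref{leak} gives
\[
|z_3(t_*)|\lesssim\sum_{r\ge r_0}\big(N^{-1}+N^{-3}4^r\big)16^{r_0-r}\lesssim N^{-1}.
\]
If $\sigma=3$, then $b_1\lesssim4^r$ on $[0,t_r]$, so $\int_0^{t_r}b_1\,dt\lesssim2^{5r}$. Now \eqref{crude} gives
\[
|z_3(t_*)|\lesssim\sum_{r\ge r_0}\big(N^{-2}+N^{-4}8^r+N^{-3}2^{5r/2}\big)16^{r_0-r}\lesssim N^{-1/2}.
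\]
In both cases,
\[
\|V(t_*)\|\le2|z_3(t_*)|\lesssim N^{1-4/\sigma}\lesssim N2^{-r_2}.
\]
This proves \eqref{goal} for $r_1\le r\le r_2$ and completes the proof.
\end{proof}

\section{Lower bound for an arbitrary transverse weight}\label{s5}

The transverse frequencies grow like squares. Counting the modes for which a swing is close to a multiple of the half period thus becomes an arithmetic problem. In this section we assume $(\mathrm{LS}_\theta)$, allow constants to depend on $\varepsilon$, and average over
\[
S=\{n:\ N\le n<2N,\ 2n-1\text{ is prime}\},\qquad |S|\asymp N/\log N.
\]
We write $\omega=\omega_3$ and define $\zeta$ by \eqref{zeta}. Fix $c_0>0$, independent of $N$, such that $c_0N^{-2}\omega\le1$ throughout the block.

\begin{lemma}\label{count}
For $\ell>c_0N^{-2}$ and $\varepsilon>0$, one has $\av{\zeta(\ell)^2}\lesssim N^{\theta+\varepsilon}(\ell+N^{-1})$.
\end{lemma}

\begin{proof}
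For $1/N\le\delta\le1$, let $\mathcal N(\delta)$ be the number of $n\in S$ with $|\sin\omega\ell|\le\delta$. We claim that
\begin{equation}\label{Nd}
\mathcal N(\delta)\lesssim N^{1+\theta+\varepsilon/2}(\delta+\ell).
\end{equation}
This is trivial unless $\delta+\ell$ is smaller than a suitable constant, which we now assume.

Put $\mathfrak q=2n-1$ and $\tau=\pi c_3\ell/(4L^2)$. By \eqref{freq}, $\omega\ell/\pi=\tau\mathfrak q^2+O(\ell)$. Hence, for each $n$ that is counted, there is an integer $m$ with
\[
\Big|\tau-\frac m{\mathfrak q^2}\Big|\le\Delta:=C\,\frac{\delta+\ell}{N^2}.
\]
Since $\tau\gtrsim N^{-2}$ and $\delta+\ell$ is small, we have $\Delta<\tau<1-\Delta$ and $\Delta<1/(32N^2)$. In particular, $0<m<\mathfrak q^2$.

Fractions in $(0,1)$ with distinct prime denominators below $4N$ differ by at least $1/(16N^2)$. So $\mathfrak q\mid m$ for at most one $n$. For all other $n$, we have $(m,\mathfrak q)=1$. Apply \eqref{LS} with $Q=4N$, $H=\lfloor1/(10\Delta)\rfloor\lesssim N^3$ and $x_r=e^{-2\pi\ii r\tau}$. Each of these fractions contributes at least $H^2/4$ to the left side. Therefore
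\[
\mathcal N(\delta)\lesssim N^{\varepsilon/2}\big(N^3\Delta+N^\theta\big).
\]
As $N\delta\ge1$, this implies \eqref{Nd}. Summing over dyadic $\delta\in[1/N,1]$, we obtain
\[
\sum_{n\in S}\zeta^2\lesssim\sum_\delta(N\delta)^{-2}\mathcal N(\delta)\lesssim N^{\theta+\varepsilon/2}(1+N\ell).
\]
It remains to divide by $|S|$.
\end{proof}

\begin{proposition}\label{beam}
For arbitrary weights, solutions with $\|U(0)\|\le1$, and $T\ge1$,
\[
\av{\Gamma_{32}}\lesssim N^{-2}+\psi\big(N^{\theta+\varepsilon-2}\,T\big).
\]
\end{proposition}

\begin{proof}
Write $p=p_3$, $b=b_3$ and $\nu=\omega_2$, so that $\Gamma_{32}(I)\asymp|\int_Ie^{-\ii\nu t}p\,dt|$. We measure the displacement from the moving equilibrium by setting
\[
Y=\omega q_3-F_3/\omega,\qquad y=p+\ii Y=z_3+O(N^{-2}).
\]
Since $|F_3'|\lesssim N$,
\begin{equation}\label{y}
y'=\ii\omega y-bp+O(N^{-1}),\qquad p=Y'/\omega+O(N^{-3}).
\end{equation}
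Use the swings of $b_3$ from Section \ref{swings}. By the first relation in \eqref{y}, the estimates \eqref{free}, \eqref{sine} and \eqref{X} hold with $y,Y$ in place of $z_i,X$. By \eqref{crude}, the end intervals contribute $O(N^{-2}+T/N^3)$ to $\Gamma_{32}$.

Group the swings into \emph{clusters} as follows. A swing with $\ell\ge1/N$ is a cluster by itself. Each maximal run of shorter swings is cut into clusters of length at most $2/N$, all but the last of length at least $1/N$. There are $O(NT)$ clusters, and they do not depend on $n$.

\vspace{0.2cm}
\noindent\textbf{Clusters in which every swing has $\ell\le c_0N^{-2}$.} On these swings $\omega\ell\le1$, so $\sup_J|p|\lesssim\eta_J$ as before. Their total contribution to $\av{\Gamma_{32}}$ is bounded by a constant times
\[
\sum_J\ell\av{\eta_J}\lesssim(T/N^2)^{1/2}+T/N^3.
\]

\noindent\textbf{The other clusters.} In each such cluster $\mathcal C$, choose a swing $J=[s,s+\ell]$ with $\ell>c_0N^{-2}$. We have
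\begin{equation}\label{cl}
\Gamma_{32}(\mathcal C)\lesssim N^{-2}\sup_{\mathcal C}|y|+N^{-3}\big(|\mathcal C|+e_J\big).
\end{equation}
If $|\mathcal C|\le2/N$, this follows from the second relation in \eqref{y} by an integration by parts. Otherwise $\mathcal C=J$, and it follows from \eqref{id}.

Put $D_{\mathcal C}=(\int_{\mathcal C}bp^2dt)^{1/2}$. Since $(|y|^2)'=-2bp^2+O(|y|/N)$, we get
\[
\sup_{\mathcal C}|y|\lesssim|y(s)|+D_{\mathcal C}+|\mathcal C|/N.
\]
Now $|y(s)|\le|Y(s)|+e_J$. Combining \eqref{cl} with \eqref{X}, we find
\[
\Gamma_{32}(\mathcal C)\lesssim N^{-2}\big(\zeta(\ell)^2+Ne_J\zeta(\ell)+|\mathcal C|+e_J+D_{\mathcal C}\big).
\]
There are $O(NT)$ clusters, so Lemma \ref{count} gives $\sum_{\mathcal C}\av{\zeta^2}\lesssim N^{\theta+\varepsilon}T$. Also $\sum_{\mathcal C}\av{e_J^2+D_{\mathcal C}^2}\lesssim1$. By the Cauchy--Schwarz inequality,
\[
\sum_{\mathcal C}\av{\Gamma_{32}(\mathcal C)}\lesssim N^{-2}\Big(N^{\theta+\varepsilon}T+N(N^{\theta+\varepsilon}T)^{1/2}+(NT)^{1/2}\Big).
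\]
This proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}{\rm(ii)}]
If $a_3=0$, Theorem \ref{th1}(iii) gives a stronger bound. By the symmetry between the layers, we may therefore assume $a_2=0$. Start every mode of the block from the basic state with $z_2=1$. Restricting the average in \eqref{avg} from the block to $S$ costs a factor $O(\log N)$. So \eqref{tr} and Proposition \ref{beam} give, for $T\ge1$,
\[
\av{|z_2(T)|}\ge1-C(\log N)\Big(N^{-2}+\psi\big(N^{\theta+\varepsilon-2}T\big)\Big).
\]
Let $\varepsilon$ be small, and choose $N\asymp T^{1/(2-\theta-2\varepsilon)}$ with a large enough constant. Then the right side is at least $1/2$. Lemma \ref{basic} gives $\EE(T)\gtrsim N^{-2}\gtrsim T^{-2/(2-\theta-2\varepsilon)}$. As $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Conclusion}\label{s6}
For system \eqref{sys} under \eqref{NR}, no choice of time-varying weights recovers the exponential decay studied in \cite{B} once an interior damping is removed. Unbounded weights nevertheless improve on the polynomial rate of every bounded weight. The best rate is exactly $t^{-1}$ or $t^{-2/3}$ in the cases covered by Theorem \ref{th1}.

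Two questions remain. For an unrestricted transverse weight, the best exponent lies in $[1,4/3]$, and we have shown that it equals $1$ only under Zhao's conjecture. For a clamped end, the lower bound of Theorem \ref{th1}(ii) persists under the assumptions of Remark \ref{clamped}. The modes are then coupled, however, and our construction of the weights does not apply as it stands.

\end{document}
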